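# Maximum Weight Matchings with Small Edge Weights: A Short Proof Using Only Vertex Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a graph with $n$ vertices, $m$ edges, and edge weights in $\{1,\dots,W\}$. Huang and Kavitha showed that a maximum weight matching of $G$ can be found in $O(W\cdot t(m,n))$ time, where $t(m,n)$ is the time needed to find a maximum cardinality matching. We give a short proof of this theorem. Between iterations, our algorithm keeps only one matching and an integer price on each vertex. It keeps no blossoms and no odd-set variables, and its analysis does not use linear programming. Besides the cardinality subroutine, the only result we use is the linear-time form of Edmonds' search in unweighted graphs.

## 1 Introduction

We are given a graph $G=(V,E)$ with $n$ vertices, $m$ edges, and weights $w:E\to\{1,\dots,W\}$. We seek a matching $M$ that maximizes $w(M)=\sum_{e\in M}w(e)$. Let $t(m,n)=\Omega(m+n)$ bound the time to find a maximum cardinality matching in a graph with at most $m$ edges and $n$ vertices. Running times refer to the usual word RAM.

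Kao, Lam, Sung and Ting [14] reduced the weighted problem in bipartite graphs to $O(W)$ unweighted problems. Huang and Kavitha [12] did the same for general graphs, obtaining the bound $O(W\cdot t(m,n))$. The journal version of their paper [13] also produces an integral optimal dual solution. The simplest proof of the bound known to us is Pettie's [17], which adapts an algorithm of Gabow [7].

The proofs for general graphs all work within Edmonds' primal-dual framework [6]. They maintain a nested family of blossoms with dual values, and they create and dissolve these blossoms. They must then show that dual feasibility and complementary slackness survive each change.

### 1.1 Our Contributions and Technique

We reprove the $O(W\cdot t(m,n))$ bound (Theorem 3.2) without this apparatus. Our reduction makes $3W$ calls to an arbitrary maximum cardinality matching algorithm and spends $O(W(m+n))$ further time. In particular, we recover the two running times of [12].

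**Theorem 1.1 (Huang and Kavitha).** *For edge weights in $\{1,\dots,W\}$, a maximum weight matching can be found in $O(W\sqrt n\,m\log_n(n^2/m))$ time.*

**Theorem 1.2 (Huang and Kavitha).** *For edge weights in $\{1,\dots,W\}$, a maximum weight matching can be found with high probability in $O(Wn^\omega)$ time, where $\omega$ is the exponent of matrix multiplication.*

We give each vertex a price and sort the edges into *levels* by their weight minus the prices of their ends. The algorithm sweeps the levels from $W$ down to $1$. At each level it contracts the higher levels and computes a maximum matching. It then raises prices by one on a set whose removal leaves only factor-critical components. Three things keep the proof short.

- **The prices determine all the structure.** The contracted sets are connected components, recomputed from the prices when needed. There are no blossoms to update or dissolve, and no feasibility condition on the edges to preserve.
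- **There is only one kind of update.** We split the graph into two parts, whereas the Gallai–Edmonds decomposition has three. The third part is what calls for half-integral steps in the usual dual adjustment, and for much of the case analysis in [12]. Our update moves the levels of one part down by two and leaves the other part alone.
- **Optimality follows by counting.** The output matching has maximum cardinality above every positive threshold at once. Summing over the thresholds finishes the proof.

### 1.2 Related Work

In a bipartite graph, the set on which we raise prices is a minimum vertex cover of the current level, and our update is that of Kao et al. [14]. In general graphs it is a variant of Edmonds' dual adjustment. The plan of handling one weight at a time, heaviest first, is also that of [12, 17].

Cygan, Gabow and Sankowski [3] showed that, for suitable vertex potentials, the blossoms of an optimal dual solution are the components of threshold graphs. They then extract an optimal perfect matching by unweighted computations. Our level graphs and our second phase follow these ideas. They compute the potentials algebraically and derive the structure from the dual linear program, whereas we obtain both from one elementary induction. Level sets of potentials appear earlier in Sebő's work on $T$-joins [18].

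The set in Lemma 2.1 below is classical; see [4, Theorem 2.2.3] for its existence and [1] for an algorithmic treatment of maximal barriers. Recent preprints [15, 19] announce faster algorithms for maximum cardinality matching. Such algorithms can be used in this reduction as in the earlier ones, but nothing here depends on them.

## 2 Our Method and Preliminaries

We write $V(M)$ for the set of vertices covered by a matching $M$, and say that $M$ *misses* the others. A *maximum matching* is one of maximum cardinality. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. Such a graph has an odd number of vertices, and a single vertex is factor-critical.

**Level graphs.** Given prices $y:V\to\mathbb Z_{\ge0}$, define the *excess* $x$ and the edge sets $E_i$ by
$$x(uv)=w(uv)-y(u)-y(v),\qquad E_i=\{e\in E: x(e)\ge i\}.$$
The *level graph* $H_i$ has one *node* for each component of $(V,E_{i+1})$, and we regard a node as a set of vertices. The edges of $H_i$ are the edges of excess exactly $i$ that join different nodes. Parallel edges are allowed, and each edge keeps its identity as an edge of $G$. If $A\subseteq V$ is a union of nodes, then $H_i[A]$ is the subgraph induced by those nodes.

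We identify a component of $H_i$ with the union of its nodes. Then

> the components of $H_i$ are exactly the nodes of $H_{i-1}$,

since both are the components of $(V,E_i)$. No excess is larger than $W$. Hence the nodes of $H_i$ are single vertices for $i\ge W$, and $H_i$ has no edges for $i>W$.

**The invariants.** The algorithm maintains the prices $y$ and an edge set $F$. As $k$ decreases from $W$ to $0$, they satisfy two conditions.

> **(2.1)** For every $i>k$, all components of $H_i$ are factor-critical.
>
> **(2.2)** $F$ is a matching of $H_k$, and every node that it misses contains a vertex of price $0$.

**Edmonds' search.** We use the standard description of the Hungarian tree grown from a single root in an unweighted graph [5]. Below, $O$ is the set of odd nodes of the tree, and the components of $H[D]$ are its even nodes and blossoms. The time bound is due to Gabow and Tarjan [9]; see also [8, Sections 4 and 5].

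**Proposition 2.1.** *Let $F$ be a maximum matching of a graph $H$, and let $r$ be a node missed by $F$. Edmonds' search from $r$ finds disjoint node sets $O$ and $D$, with $r\in D$, such that:*

*(i) the components of $H[D]$ are factor-critical, and all neighbors of $D$ outside $D$ lie in $O$;*

*(ii) no edge of $F$ leaves $O\cup D$, and $F$ matches the nodes of $O$ into distinct components of $H[D]$, none of which contains $r$.*

*After linear-time preprocessing, which successive searches can share, the search takes time linear in the number of nodes in $O\cup D$ and edges incident to them.*

**Lemma 2.1.** *Given a maximum matching $F$ of a graph $H$, we can find in linear time a node set $S$ such that the components of $H-S$ are factor-critical and $F$ matches the nodes of $S$ into distinct components of $H-S$.*

*Proof.* Start with $S=\emptyset$. Repeat the following round until no node remains, always restricting $F$ to the remaining graph.

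- If $F$ misses a node, call it $r$. Otherwise choose an edge $sr\in F$, add $s$ to $S$, and delete $s$.
- Search from $r$, add $O$ to $S$, and delete $O\cup D$.

The matching stays maximum in the remaining graph. Indeed, after $s$ is deleted it misses only $r$, and when $O\cup D$ is deleted no edge of $F$ leaves that set.

By (i), there is no edge between the sets $D$ of different rounds. So the components of $H-S$ are the components of the graphs $H[D]$, and they are factor-critical. In each round, $s$ (if chosen) is matched into the component containing $r$, and by (ii) the nodes of $O$ are matched into distinct other components. Each round takes time linear in the number of nodes and edges it deletes. ∎

**Passing to the next level.** Both phases of the algorithm use the following observation.

**Lemma 2.2.** *Suppose that all components of $H_i$ are factor-critical. Let $U$ be a union of nodes of $H_{i-1}$, and let $X\subseteq U$ consist of one vertex from each of these nodes. Then $H_i[U]$ has a matching that misses exactly the nodes meeting $X$.*

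*Proof.* The graph $H_i[U]$ is a union of components of $H_i$, and each of them has exactly one node meeting $X$. Delete these nodes. What remains of each component has a perfect matching. ∎

We denote such a matching by $\mathrm{Ext}_i(X)$. One call to the cardinality subroutine finds it.

## 3 Our Algorithm

**Phase 1: computing the prices.** Set $y=0$ and $F=\emptyset$. For $k=W,W-1,\dots,1$, do the following.

1. Enlarge $F$ to a maximum matching of $H_k$, keeping every covered node covered.
2. Apply Lemma 2.1 to $H_k$ and $F$ to obtain $S$. Let $U\subseteq V$ be the union of the nodes in $S$.
3. Let $F_S$ be the set of edges of $F$ with an end in $U$, and let $X=V(F_S)\cap U$. Replace $F$ by $F_S\cup\mathrm{Ext}_{k+1}(X)$.
4. Raise the price of every vertex in $U$ by $1$.

**Phase 2: computing the matching.** The prices are now fixed. Form a set $Z$ by choosing one vertex of price $0$ from each node of $H_0$ missed by $F$. Set $M_0=F$ and
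$$M_i=M_{i-1}\cup \mathrm{Ext}_i\bigl(Z\cup V(M_{i-1})\bigr)\qquad\text{for } i=1,\dots,W.$$
Return $M=M_W$.

### 3.1 Correctness of the Algorithm

The invariants hold for $k=W$ at the start, because all prices are $0$ and $H_i$ has no edges for $i>W$.

**Lemma 3.1.** *If (2.1) and (2.2) hold for $k$ before iteration $k$, then they hold for $k-1$ after it.*

*Proof.* Step 1 preserves (2.2). By Lemma 2.1, each edge of $F_S$ has exactly one end in $U$, and $X$ has exactly one vertex in each node of $S$. So by (2.1), Lemma 2.2 applies in Step 3. Below, $F$ is the matching after Step 1, and primes denote objects at the end of the iteration.

Call an edge *crossing* if it has exactly one end in $U$. Step 4 lowers the excess by $2$ on edges inside $U$ and by $1$ on crossing edges, and changes no other excess. As $U$ is a union of components of $(V,E_{k+1})$, every crossing edge $e$ satisfies
$$x(e)\le k\qquad\text{and}\qquad x'(e)\le k-1. \tag{3.1}$$

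*Invariant (2.1).* Let $i\ge k$. By (3.1), $H'_i$ is the disjoint union of $H_{i+2}[U]$ and $H_i[V\setminus U]$. The first graph is a union of components of $H_{i+2}$. The second is a union of components of $H_i$ if $i>k$, and is $H_k-S$ if $i=k$. All these components are factor-critical, by (2.1) and the choice of $S$.

*Invariant (2.2).* The nodes of $H'_{k-1}$ are the components of $(V,E'_k)$. By (3.1), $E'_k$ consists of the edges of $E_{k+2}$ inside $U$ and the edges of $E_k$ inside $V\setminus U$. So the nodes of $H'_{k-1}$ are of two kinds: the nodes of $H_{k+1}[U]$, and the components of $H_k-S$.

The edges of $F_S$ had excess $k$ and are crossing. The edges of $\mathrm{Ext}_{k+1}(X)$ had excess $k+1$ and lie inside $U$. Thus all edges of $F'$ now have excess $k-1$. A node of the first kind contains exactly one end of an edge of $F'$, by Lemma 2.2. A node of the second kind contains at most one, by Lemma 2.1. Hence $F'$ is a matching of $H'_{k-1}$.

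A node missed by $F'$ is therefore a component of $H_k-S$ that no edge of $F$ leaves. This component has an odd number of nodes of $H_k$, so $F$ misses one of them. By (2.2), that node contains a vertex of price $0$. The vertex lies outside $U$, so its price is still $0$. ∎

Thus Phase 2 starts with (2.1) and (2.2) holding for $k=0$. In the rest of Section 3.1, $x$, $E_i$ and $H_i$ refer to the final prices.

**Lemma 3.2.** *$M$ is a matching of $G$ that misses exactly $Z$. For $1\le i\le W$, the set $M\cap E_i$ is a maximum matching of $(V,E_i)$.*

*Proof.* We show by induction that $M_i$ is a matching of $G-Z$ and that $Z\cup V(M_i)$ has exactly one vertex in each node of $H_i$. For $i=0$, this follows from (2.2) and the choice of $Z$. If it holds for $i-1$, then Lemma 2.2 applies with $U=V$. The new edges cover exactly one vertex in each node of $H_i$ that avoids $Z\cup V(M_{i-1})$, and no vertex in any other node. So it holds for $i$.

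The nodes of $H_W$ are single vertices, so $M$ misses exactly $Z$.

The edges of $M_0$ have excess $0$, and those of $M_j\setminus M_{j-1}$ have excess $j$. Hence $M\cap E_i=M\setminus M_{i-1}$, and this matching misses exactly $Z\cup V(M_{i-1})$. That is one vertex in each node of $H_{i-1}$, or equivalently in each component of $(V,E_i)$. A matching that misses only one vertex of each component is maximum. ∎

**Theorem 3.1.** *$M$ is a maximum weight matching of $G$.*

*Proof.* An edge $e$ lies in exactly $\max\{x(e),0\}$ of the sets $E_1,\dots,E_W$. As prices are nonnegative, every matching $N$ satisfies
$$w(N)=\sum_{v\in V(N)}y(v)+\sum_{e\in N}x(e)\;\le\;\sum_{v\in V}y(v)+\sum_{i=1}^{W}|N\cap E_i|. \tag{3.2}$$
Equality holds for $N=M$, because $M$ misses only vertices of price $0$ and has no edge of negative excess. By Lemma 3.2, $|N\cap E_i|\le|M\cap E_i|$ for $1\le i\le W$. Hence $w(N)\le w(M)$. ∎

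*Remark.* An integral dual certificate, as in [13], can be read off from the prices. For $|B|\ge3$, let $z_B$ be the number of $i\in\{1,\dots,W\}$ for which $B$ is a component of $(V,E_i)$. By the proof of Lemma 3.2, each such $B$ is odd and contains $(|B|-1)/2$ edges of $M\cap E_i$. Every edge $uv$ satisfies $y(u)+y(v)+\sum_{B\ni u,v}z_B\ge w(uv)$, and equality in (3.2) gives $w(M)=\sum_v y(v)+\sum_B z_B(|B|-1)/2$. This is the Cunningham–Marsh formula [2].

### 3.2 Implementation

Any level graph can be built from $y$ in $O(m+n)$ time by computing connected components. Before calling the subroutine, we remove parallel edges by bucket sorting.

Step 1 uses the standard exchange argument. Compute any maximum matching $F^*$ of $H_k$, and augment $F$ along every component of $F\triangle F^*$ that is an $F$-augmenting path. There are at least $|F^*|-|F|$ such components, so the result is maximum. Augmenting never uncovers a node.

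Step 2 takes linear time by Lemma 2.1, Step 3 makes one call, and Step 4 takes $O(n)$ time. Each of the $W$ steps of Phase 2 builds one level graph and makes one call. Together with Theorem 3.1, this proves the main theorem.

**Theorem 3.2.** *For edge weights in $\{1,\dots,W\}$, a maximum weight matching of $G$ can be found with $3W$ maximum cardinality matching computations on minors of $G$ and $O(W(m+n))$ further time. The total time is $O(W\cdot t(m,n))$.*

*Proof of Theorems 1.1 and 1.2.* Pad each instance to $n$ vertices with isolated vertices. Theorem 1.1 follows by using the $O(\sqrt n\,m\log_n(n^2/m))$-time algorithm of Goldberg and Karzanov [10].

For Theorem 1.2, use the algorithm of Mucha and Sankowski [16] or of Harvey [11]. It takes $O(n^\omega)$ time and fails with probability at most $p$, where $p\le 1/2$ is polynomially small in $n$. An augmenting-path search checks each answer in linear time [9], and we repeat any call that fails. The expected number of failures is at most $3Wp/(1-p)\le6Wp$. By Markov's inequality, $4W$ calls suffice with probability at least $1-6p$, however large $W$ is. ∎
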